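# A Sharp Product Rate for Debiased Contextual Optimization in Log-Linear Models, with Minimax Rates for the Newsvendor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a correction step can make predict-then-optimize converge faster than both the plug-in rule and end-to-end learning when the model is correctly specified. We consider convex Lipschitz costs with strongly convex risk, and bounded log-densities $\eta(x,y)$ whose sections $\eta(\cdot,y)$ are approximated by a function class with regression rate $r_n$. From any independent pilot density with error $a_n\ge r_n$, we construct a decision rule with excess risk $O(a_nr_n)$. The plug-in guarantee is $O(a_n^2)$.

For the newsvendor problem with a $J$-bin log-linear sieve, the rule attains $\min(\sqrt J\,r_n^2,r_n)$, whereas end-to-end learning attains $\min(Jr_n^2,r_n)$. If the log-density is $s$-smooth in the demand, these rates become $r_n^{2-1/(2s+1)}$ and $r_n^{2-1/(s+1)}$. We prove matching lower bounds for all procedures and, separately, for all end-to-end procedures, meaning those that see demand only through cost differences between relevant orders. The lower bounds are worst-case over covariate laws. They are sharp up to constants for sparse linear classes with at least $n^4$ features, and up to logarithms for sparse ReLU networks with one input.

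## 1 Introduction

A decision maker with covariates and historical outcomes has two standard options. The plug-in approach fits a conditional distribution and optimizes against it. The end-to-end approach trains a policy on the realized decision cost (Ban and Rudin, 2019; Elmachtoub and Grigas, 2022).

Lyu (2025) proposes a third option: fit a deep log-linear sieve, and then correct its risk with a second learner. That paper states an excess risk of order $a_n^2+a_nr_n$, where $a_n$ is the error of the first fit and $r_n$ is a relative bias rate of the second. The product term expresses an appealing idea, namely that a small residual should be easier to learn than a large one.

The benefit of the correction remains open, for two reasons. The relative bias property is assumed, and the proof replaces $\mathbb E|T_{3c}|$ by $|\mathbb ET_{3c}|$ in its equation (147), which drops the noise of the second learner. Moreover, for strongly convex risks the plug-in rule already attains $a_n^2$. An improvement must therefore remove that term. We show that this is possible, and we determine how much can be gained.

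Our first contribution is a general upper bound. Suppose the cost is convex and Lipschitz, the risk is strongly convex, and the log-density is bounded. Let $r_n$ be the rate for learning a *single* section of the log-density. We obtain excess risk $O(a_nr_n)$ from any independent pilot with error $a_n\ge r_n$ (Theorem 5.1). The constant has no explicit dependence on the dimension of the covariates, outcomes or decisions. For a class of smooth risks that includes the newsvendor, it suffices to fit two scalar functions at a time (Theorem 5.2).

Our second contribution is that the product $a_nr_n$ cannot be improved, already for the newsvendor with sparse linear sections (Theorem 6.1).

Our third contribution is the minimax rate for the newsvendor under a log-linear sieve with sparse linear or, up to logarithms, ReLU network sections (Theorems 6.2 and 6.3). With $J\le 1/r_n$ bins, the optimal rate is $\sqrt J\,r_n^2$, and every end-to-end procedure in the sense of Definition 6.3 loses a further factor $\sqrt J$. In the sparse model, the maximum likelihood plug-in rule loses the same factor up to a logarithm.

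Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 give the method and its guarantees, and Section 6 treats the newsvendor. Section 7 concludes. All proofs are in the appendices.

## 2 Literature Review

**Contextual Stochastic Optimization.** Under correct specification, Hu et al. (2022) and Elmachtoub et al. (2023) identify settings in which plug-in rules beat integrated learning. Han et al. (2023) analyze end-to-end networks for the newsvendor. For deep exponential tilt models, Lang et al. (2026) show that plug-in quantiles inherit the rate of the whole interaction function, which corresponds to $a_n^2$ here.

Yang et al. (2025) fine-tune a predictor on the decision loss within a trust region and bound the resulting prediction shift. Lam and Wang (2026) use control variates to improve the leading constant of the excess risk. Our method is related to both, and it improves the rate itself.

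**Semi-Parametric Inference and Black-Box Learners.** Products of rates are familiar remainders in double machine learning (Chernozhukov et al., 2018). Balakrishnan et al. (2023) and Gu et al. (2026) study their optimality for scalar targets. Foster and Syrgkanis (2023) bound excess risk by the rate of the target class plus a higher-order nuisance term. Here the optimal policy depends on every section of the density, so its class is itself large, and the product is the leading term. Collier and Dalalyan (2017) study a related Gaussian problem, the estimation of a sum of many mean vectors of which few are nonzero.

**Approximation and Sampling.** Our upper bound builds on Maurey's sampling argument (Pisier, 1981; Barron, 1993) and its greedy versions (Barron et al., 2008). With an uninformative pilot it gives the rate $r_n$ known from convex aggregation (Tsybakov, 2003). Sampling only the residual of an approximation goes back to Bakhvalov (1959). The optimization layer combines variance reduction (Johnson and Zhang, 2013), optimistic updates (Rakhlin and Sridharan, 2013) and weighted averaging (Lacoste-Julien et al., 2012). The lower bounds use Assouad's method, second moments of mixtures (Ingster and Suslina, 2003) and soft covering (Wyner, 1975).

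## 3 Problem Formulation

### 3.1 The Decision Problem

We observe $n$ independent copies of $(X,Y)$. Given $X=x$, the outcome has density $p(y\mid x)$ with respect to a known probability measure $\mu$ on $\mathcal Y$. Decisions lie in a compact convex set $\mathcal Z\subset\mathbb R^m$ of diameter $D$, and the cost $c(z,y)$ is known.

**Definition 3.1 (Risk and Excess Risk).** For a bounded function $q\ge0$, not necessarily normalized, let
$$R_q(z;x)=\int c(z,y)\,q(y\mid x)\,\mu(dy).$$
Let $z_q(x)$ minimize it over $\mathcal Z$, and put $\mathcal E_q(z;x)=R_q(z;x)-R_q(z_q(x);x)$. The **excess risk** of a policy $\pi:\mathcal X\to\mathcal Z$ is $\mathcal E(\pi)=\mathbb E_X\,\mathcal E_p(\pi(X);X)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L_2(P_X\otimes\mu)$, and $\|q\|_x$ for the $L_2(\mu)$ norm of $q(\cdot\mid x)$. Population and sample means are $P$ and $\mathbb P_n$.

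### 3.2 The Log-Linear Model

The conditional density has the form
$$p(y\mid x)=\frac{e^{\eta(x,y)}}{\int e^{\eta(x,y')}\mu(dy')},\qquad |\eta|\le b. \tag{1}$$
The functions $x\mapsto\eta(x,y)$ are its **sections**. In the sieve $\eta(x,y)=\theta(x)^\top\mathbf B(y)$ with a histogram basis, they are the coordinates of $\theta$. Each section may be simple even though the whole collection, and the optimal policy, are complex.

The decision maker has a **pilot** estimate $\hat p$ of $p$ and a class $\mathcal G$ of scalar functions that approximate the sections. We call the members of $\mathcal G$ **heads**. The plug-in rule is $z_{\hat p}$.

## 4 Methodology: A Sampled Correction

### 4.1 Construction of the Correction

Let $c'(z,y)$ be the gradient of $c$ in $z$ where it exists, and zero elsewhere. For outcomes $y,y'$ and heads $g,g'$, define
$$\Delta(x;y,y',g,g')=\hat p(y'\mid x)\,e^{g(x)-g'(x)}-\hat p(y\mid x). \tag{2}$$
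If $g$ and $g'$ are the true sections at $y$ and $y'$, the first term equals $w(x)p(y\mid x)$, where $w(x)=\hat p(y'\mid x)/p(y'\mid x)$. Averaging over $y\sim\mu$ gives
$$\nabla R_{\hat p}(z;x)+\mathbb E_y\big[\Delta\,c'(z,y)\big]=w(x)\nabla R_p(z;x).$$
The positive factor $w(x)$ does not affect the optimal decision, so the normalizing integral in (1) is never needed. The variance of the correction is of the order of the squared pilot error. A small number of sampled outcomes therefore suffices, and only their sections have to be learned.

### 4.2 Implementation

**Algorithm 1 (Joint Correction).** Fix $M\ge1$, step sizes $\gamma_t$ and averaging weights.

1. Draw $y_0,\dots,y_M$ independently from $\mu$.
2. For $\mathbf g=(g_0,\dots,g_M)\in\mathcal G^{M+1}$ and a covariate $x$, set $v_0=z_{\hat p}(x)$. For $t=1,\dots,M$, compute
$$z_t=\arg\min_{z\in\mathcal Z}\Big\{R_{\hat p}(z;x)+\frac{|z-v_{t-1}|^2}{2\gamma_t}\Big\},\qquad v_t=z_t-\gamma_t\,\Delta(x;y_t,y_0,g_t,g_0)\,c'(z_t,y_t).$$
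Let $\pi_{\mathbf g}(x)$ be the weighted average of $z_1,\dots,z_M$.
3. Return the policy $\hat z=\pi_{\mathbf g}$ with the smallest empirical cost $\mathbb P_n c(\pi_{\mathbf g}(X),Y)$.

**Algorithm 2 (Stagewise Correction).** Set $\pi_0=z_{\hat p}$. For $t=1,\dots,M$, draw $y_t,y_t'$ independently from $\mu$, and let $\pi_t$ have the smallest empirical cost among the policies
$$x\mapsto\operatorname{proj}_{\mathcal Z}\Big(\pi_{t-1}(x)-\gamma_t\big[\nabla R_{\hat p}(\pi_{t-1}(x);x)+\Delta(x;y_t,y_t',g,g')\,c'(\pi_{t-1}(x),y_t)\big]\Big),$$
where $g,g'\in\mathcal G$. Return $\hat z=\pi_M$.

## 5 Theoretical Analysis

### 5.1 Assumptions

From here on we write $a,r$ for $a_n,r_n$.

**Assumption 5.1 (Cost).** Each $c(\cdot,y)$ is convex and $L$-Lipschitz on $\mathbb R^m$. For each $z$, the function $c(z,\cdot)$ is $\mu$-integrable, and $c(\cdot,y)$ is differentiable at $z$ for $\mu$-almost every $y$.

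**Assumption 5.2 (Curvature).** The function $\bar c(z)=\int c(z,y)\mu(dy)$ is $\lambda$-strongly convex on $\mathcal Z$.

**Assumption 5.3 (Section Rate).** Model (1) holds, and $\mathcal G$ is a finite class of functions $\mathcal X\to[-b,b]$. For some $r\ge n^{-1/2}$,
$$\log|\mathcal G|\le nr^2,\qquad \int\min_{g\in\mathcal G}\|\eta(\cdot,y)-g\|_{L_2(P_X)}^2\,\mu(dy)\le r^2.$$

This is the usual balance between entropy and approximation for one scalar regression. An infinite class enters through an $r$-net. No regularity in $y$ is required.

**Assumption 5.4 (Pilot Rate).** The pilot is independent of the sample, takes values in $[e^{-2b},e^{2b}]$, and satisfies $\mathbb E\|\hat p-p\|^2\le a^2$, where $a\ge r$.

Any pilot can be clipped to this range without increasing its error. By Lemma C.2, the plug-in rule has expected excess risk $O(a^2)$ with curvature and $O(a)$ without it.

### 5.2 Main Convergence Theorem

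**Theorem 5.1 (Product Rate).** *Suppose Assumptions 5.1, 5.3 and 5.4 hold.*

*(i) Suppose Assumption 5.2 also holds. Run Algorithm 1 with $\gamma_t=4e^{4b}/(\lambda t)$ and weights proportional to $t+1$. For every $M\ge1$,*
$$\mathbb E\,\mathcal E(\hat z)\le C\Big(\frac{a^2}{M}+Mr^2\Big), \tag{3}$$
*where $C$ depends only on $b,L,\lambda$. In particular, $M=\lceil a/r\rceil$ gives $\mathbb E\,\mathcal E(\hat z)\le 3C\,ar$.*

*(ii) Without Assumption 5.2, take $M=\lceil a/r\rceil$, $\gamma_t=1/(a\sqrt M)$ and equal weights. Then $\mathbb E\,\mathcal E(\hat z)\le C\sqrt{ar}$, where $C$ depends only on $b,L,D$.*

See Section A.2 for the proof.

**Theorem 5.2 (Stagewise Training).** *Suppose Assumptions 5.1–5.4 hold, $\nabla\bar c$ is $\Lambda$-Lipschitz on $\mathbb R^m$, and $c(\operatorname{proj}_{\mathcal Z}z,y)\le c(z,y)$ for all $z,y$. There are constants $\kappa,t_0,C$, depending only on $b,L,\lambda,\Lambda$, such that Algorithm 2 with $\gamma_t=2/(\kappa(t+t_0))$ satisfies (3).*

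See Section A.3 for the proof. Given the pilot, the rate $ar$ thus requires only $\lceil a/r\rceil$ empirical minimizations over pairs of heads.

**Remark 5.1 (Unknown Pilot Error).** In (3), only the choice of $M$ uses $a$. By Lemma C.1, selecting $M$ among $O(\log n)$ dyadic values on a held-out half of the sample adds $O(n^{-1}\log\log n)$.

## 6 Application: The Newsvendor with a Log-Linear Sieve

### 6.1 Problem Setup

Let $\mathcal Y=\mathcal Z=[0,1]$, let $\mu$ be Lebesgue measure, take $b=1$, and fix $\alpha\in(0,1)$. The cost
$$c(z,y)=\alpha(y-z)^++(1-\alpha)(z-y)^+$$
meets the conditions of both theorems with $L=\lambda=\Lambda=1$. Fix $0<\omega\le\min(\alpha,1-\alpha)/16$. Since $p\le e^2$, every optimal order lies in $I=[\omega,1-\omega]$. Constants in this section may depend on $\alpha$, $\omega$ and the smoothness $s$ below.

**Definition 6.1 (Demand Models).** For a class $\mathcal H$ of functions $\mathcal X\to[-1,1]$, let $\mathcal P(\mathcal H)$ consist of all laws (1) with sections in $\mathcal H$ and arbitrary $P_X$. It has two submodels:

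- In $\mathcal P_J(\mathcal H)$, the function $\eta(x,\cdot)$ is constant on each bin $((j-1)/J,\,j/J)$.
- In $\mathcal P^s(\mathcal H)$, it lies in the unit Hölder ball of order $s>0$ for $P_X$-almost every $x$.

We say that $\mathcal H$ **has rate** $r\ge n^{-1/2}$ if it contains a sup-norm $r$-net of log-cardinality at most $nr^2$.

**Definition 6.2 (Two Section Classes).** In both classes, outputs are clipped to $[-1,1]$, and we assume $\rho\le1$.

- The **sparse class** consists of the functions $x\mapsto\beta^\top x$ on $[-1,1]^d$ with $\|\beta\|_0\le k$ and $\|\beta\|_\infty\le1$, where $d\ge n^4$. Put $\rho=k\log d/n$.
- The **network class** consists of the ReLU networks on $[0,1]$ with depth at most $C_0\log n$, width at most $S$, and at most $S$ nonzero parameters, each bounded by $n^{C_0}$. Here $C_0$ is a sufficiently large absolute constant and $S\ge C_0\log^2n$. Put $\rho=S/n$.

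Rounding coefficients gives a $1/n$-net of the sparse class with at most $d^{2k}$ elements, so that class has rate $\sqrt{2\rho}$. The networks have $n^{O(S)}$ sparsity patterns and are $n^{O(\log n)}$-Lipschitz in their parameters, so that class has rate $O(\sqrt\rho\log n)$.

**Definition 6.3 (End-to-End Procedure).** A procedure is **end-to-end** if it uses each $Y_i$ only through the differences $c(z,Y_i)-c(z',Y_i)$ for $z,z'\in I$.

This includes empirical cost minimization over any class of $I$-valued policies, with any fixed penalty and with tuning by validation cost. In particular it includes integrated training of the model (1). In all our lower bounds, procedures may be randomized and may know $P_X$.

### 6.2 Optimality of the Product Rate

**Theorem 6.1 (Lower Bound Given a Pilot).** *Let $\mathcal H$ be the sparse class or the network class, let $0<a\le1$, and let $n$ exceed an absolute constant. Every procedure satisfies*
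$$\sup_{P\in\mathcal P(\mathcal H):\ \|p-1\|\le a}\mathbb E\,\mathcal E(\hat z)\ \gtrsim\ \min(a^2,\,a\sqrt\rho).$$
*For the sparse class and the linear cost $c(z,y)=z\operatorname{sgn}(y-\frac12)$ on $\mathcal Z=[-1,1]$, the same supremum is $\gtrsim\min(a^2,a\sqrt\rho)^{1/2}$.*

See Section B.5 for the proof.

The pilot $\hat p\equiv1$ has error at most $a$ throughout this family. Both parts of Theorem 5.1 are therefore sharp for the sparse class, and the plug-in rule is optimal there when $a\le r$. Taking $a=r^{2/\gamma}$ also shows that no guarantee of the form $O(r^2+a^\gamma)$ with $\gamma>2$ is possible under Assumptions 5.1–5.4.

### 6.3 Total Excess Risk and the Benefit of Debiasing

We now fit the pilot from the data.

**Theorem 6.2 (Upper Bounds).** *Let $\mathcal H$ be any class with rate $r$. There are procedures of the following types whose worst-case expected excess risk is at most a constant times the stated quantity.*

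| Procedure | $\mathcal P_J(\mathcal H)$ | $\mathcal P^s(\mathcal H)$ |
|---|---|---|
| Plug-in | $\min(Jr^2,\,1)$ | $r^{2-2/(2s+1)}$ |
| End-to-end | $\min(Jr^2,\,r)$ | $r^{2-1/(s+1)}$ |
| Debiased (Algorithm 1 or 2) | $\min(\sqrt J\,r^2,\,r)$ | $r^{2-1/(2s+1)}$ |

**Theorem 6.3 (Matching Lower Bounds).** *Let $\mathcal H$ be the sparse class or the network class, let $J\ge2/\omega$, and let $n$ exceed an absolute constant. Replace $r$ by $\sqrt\rho$ in the table. Then, up to constants:*

*(i) the last row is a lower bound on the worst-case expected excess risk of every procedure;*

*(ii) the middle row is such a lower bound for every end-to-end procedure.*

**Proposition 6.1 (Maximum Likelihood).** *Let $\mathcal H$ be the sparse class and $J,n\ge2$. The plug-in rule based on any maximizer of the conditional likelihood over $\mathcal P_J(\mathcal H)$ has worst-case expected excess risk $\gtrsim\min(Jk/n,1)$.*

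The proofs are in Sections B.1, B.5 and B.6, respectively.

**Remark 6.1 (Interpretation).** For a log-density that is Lipschitz in the demand, the three rows give $r^{4/3}$, $r^{3/2}$ and $r^{5/3}$. The cost differences discard the position of demand within each tail. That position identifies which section generated an observation. The likelihood uses this information, but its errors in different sections can add up with a common sign. The corrected rule keeps the information and limits this accumulation.

## 7 Conclusion

For bounded log-densities and convex Lipschitz costs with curvature, a pilot with error $a$ and a section class with rate $r\le a$ yield excess risk of order $ar$. No better guarantee in terms of these two rates is possible. In the sparse newsvendor sieve, this gives a polynomial advantage over maximum likelihood and over every end-to-end procedure, although the model is correctly specified.

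**Future Directions.**

- **Other section classes.** Our lower bounds concern two nonconvex classes with worst-case covariate laws. We do not claim sharpness for every class. Hölder balls, in particular, have structure that our method ignores.
- **Plug-in rules under smoothness.** The plug-in entry for $\mathcal P^s$ is only an upper bound.
- **Unbounded log-densities.** Our constants grow exponentially in $b$. Sampling outcomes from the pilot may weaken this dependence.

## A General Analysis

Throughout this appendix we condition on $\hat p$ and put $\hat a^2=\|\hat p-p\|^2+r^2$. Our bounds are linear in $\hat a^2$, whose expectation is at most $2a^2$. The two general lemmas that we use are proved in Appendix C.

### A.1 The Oracle Heads

Let $g_y\in\mathcal G$ attain the minimum in Assumption 5.3, with ties broken in a fixed order. Let $\tilde p(y\mid x)$ be the density proportional to $e^{g_y(x)}$. The exponential is Lipschitz on $[-b,b]$ and both normalizers are at least $e^{-b}$, so $\|\tilde p-p\|\lesssim r$.

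Put $w_{y'}(x)=\hat p(y'\mid x)/\tilde p(y'\mid x)\in[e^{-4b},e^{4b}]$. With the heads $g_y,g_{y'}$, the correction (2) becomes
$$\Delta^\circ(x;y,y')=w_{y'}(x)\,\tilde p(y\mid x)-\hat p(y\mid x).$$
Since $|\Delta^\circ|\le e^{4b}|\hat p-\tilde p|(y'\mid x)+|\hat p-\tilde p|(y\mid x)$, independent $X\sim P_X$ and $y,y'\sim\mu$ satisfy
$$\mathbb E\,\Delta^\circ(X;y,y')^2\lesssim\hat a^2. \tag{4}$$

**Lemma A.1 (Oracle Policy).** *Let $\pi^\circ$ be the policy in Algorithm 1 with $g_t=g_{y_t}$ for all $t$. In the setting of Theorem 5.1(i),*
$$\mathbb E\,\mathcal E(\pi^\circ)\lesssim\hat a^2/M+r^2.$$
*Without curvature, a constant step $\gamma$ and equal weights give $\mathbb E\,\mathcal E(\pi^\circ)\lesssim(\gamma M)^{-1}+\gamma\hat a^2+r$.*

*Proof.* Fix $x$ and $y_0$, and suppress $x$. Set
$$q=w_{y_0}\tilde p,\qquad \tilde z=z_{\tilde p},\qquad \sigma^2=L^2\|q-\hat p\|_x^2.$$
Then $\tilde z$ also minimizes $R_q$, and $q(y)=\hat p(y_0)e^{g_y-g_{y_0}}\ge e^{-4b}$.

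**Step 1: One iteration.** Write $\xi_t=\Delta^\circ(x;y_t,y_0)c'(z_t,y_t)$. The point $z_t$ does not depend on $y_t$. Given the earlier draws, $\xi_t$ therefore has mean $\nabla R_q(z_t)-\nabla R_{\hat p}(z_t)$ and second moment at most $\sigma^2$. The optimality condition for $z_t$ and the definition of $v_t$ give
$$2\gamma_t\langle\nabla R_{\hat p}(z_t),z_t-\tilde z\rangle\le|v_{t-1}-\tilde z|^2-|z_t-\tilde z|^2,$$
$$2\gamma_t\langle\xi_t,z_t-\tilde z\rangle=|z_t-\tilde z|^2-|v_t-\tilde z|^2+\gamma_t^2|\xi_t|^2.$$
Add these and take expectations. With $A_t=\mathbb E|v_t-\tilde z|^2$,
$$\mathbb E\langle\nabla R_q(z_t),z_t-\tilde z\rangle\le\frac{A_{t-1}-A_t}{2\gamma_t}+\frac{\gamma_t\sigma^2}2. \tag{5}$$

**Step 2: Summation.** With a constant step, convexity and (5) give
$$\mathbb E\,\mathcal E_q(\pi^\circ)\le \frac{D^2}{2\gamma M}+\frac{\gamma\sigma^2}2.$$

With curvature, $R_q$ is $\lambda_0$-strongly convex on $\mathcal Z$, where $\lambda_0=\lambda e^{-4b}$. The left side of (5) is then at least $\mathbb E\,\mathcal E_q(z_t)+\frac{\lambda_0}2\mathbb E|z_t-\tilde z|^2$. Also $\mathbb E|z_t-\tilde z|^2\ge A_t/2-\gamma_t^2\sigma^2$. Substituting $\gamma_t=4/(\lambda_0t)$ yields
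$$\mathbb E\,\mathcal E_q(z_t)\le\frac{\lambda_0}8\big(tA_{t-1}-(t+2)A_t\big)+\frac{10\sigma^2}{\lambda_0t}.$$
Multiply by $t+1$ and sum. The first terms telescope, and Lemma C.2 gives $A_0\le4\sigma^2/\lambda_0^2$. Since $\sum_{t\le M}(t+1)\ge M^2/2$, convexity gives
$$\mathbb E\,\mathcal E_q(\pi^\circ)\le\frac{42\sigma^2}{\lambda_0M}.$$

**Step 3: Return to $p$.** Use $\mathcal E_{\tilde p}\le e^{4b}\mathcal E_q$, and average over $x$ and $y_0$ using (4). Finally apply Lemma C.2 to $p$ and $\tilde p$. □

### A.2 Proof of Theorem 5.1

For a policy $\pi$, let $W_\pi=c(\pi(X),Y)-c(z_p(X),Y)$, so that $PW_\pi=\mathcal E(\pi)$. Given $y_0,\dots,y_M$, Algorithm 1 minimizes $\mathbb P_nW_\pi$ over a fixed class. This class contains $\pi^\circ$ and has log-cardinality at most $2Mnr^2$.

With curvature, Lemma C.2 gives
$$\tfrac12\lambda e^{-2b}|z-z_p(x)|^2\le\mathcal E_p(z;x)\le L|z-z_p(x)|.$$
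Hence, for $B=2L^2e^{2b}/\lambda$,
$$|W_\pi|\le B,\qquad PW_\pi^2\le B\,PW_\pi. \tag{6}$$
Lemma C.1 now gives $\mathbb E\,\mathcal E(\hat z)\le2\,\mathbb E\,\mathcal E(\pi^\circ)+8BMr^2$. Lemma A.1 completes part (i).

Without curvature, $|W_\pi|\le LD$. Hoeffding's maximal inequality gives $\mathbb E\,\mathcal E(\hat z)\le\mathbb E\,\mathcal E(\pi^\circ)+2LDr\sqrt M$. After averaging over the pilot, Lemma A.1 bounds this by a constant times $a/\sqrt M+r\sqrt M\lesssim\sqrt{ar}$. □

### A.3 Proof of Theorem 5.2

**Step 1: The average oracle update.** For a policy $\pi$, define
$$G(x;y,y')=\nabla R_{\hat p}(\pi(x);x)+\Delta^\circ(x;y,y')\,c'(\pi(x),y).$$
This vector is bounded by a constant. Its average over $y,y'$ is $\bar G(x)=\bar w(x)\nabla R_{\tilde p}(\pi(x);x)$, where $\bar w\in[e^{-4b},e^{4b}]$. Put $\Gamma=\mathbb E|\bar G(X)|^2$. For $\gamma>0$, let
$$V_\pi=\gamma^{-1}\big\{\mathbb E_{y,y'}\,c(\pi(X)-\gamma G(X;y,y'),Y)-c(\pi(X),Y)\big\}.$$
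Write $V_\pi=V'+V''$, where $V'$ is the same expression with $G$ replaced by $\bar G$. The Lipschitz property and Jensen's inequality give $|V'|\le L|\bar G|$ and $0\le V''\le C$.

The function $e^{2b}\bar c-R_p(\cdot;x)$ is convex, so the first-order Taylor remainder of $R_p$ at a displacement $\xi$ is at most $e^{2b}\Lambda|\xi|^2/2$. Combining this with (4) and $|\nabla R_p-\nabla R_{\tilde p}|\le L\|p-\tilde p\|_x$ gives
$$PV'\le-e^{-4b}\Gamma+Cr\sqrt\Gamma+C\gamma\Gamma,\qquad PV''\le C\gamma\hat a^2,\qquad PV_\pi^2\le2L^2\Gamma+C\gamma\hat a^2.$$
Strong convexity gives $\mathcal E_{\tilde p}(z;x)\lesssim|\nabla R_{\tilde p}(z;x)|^2$ on $\mathcal Z$. Thus $\mathcal E(\pi)\lesssim\Gamma+r^2$ by Lemma C.2. It follows that there are small constants $\theta,\kappa,\gamma_*>0$ such that, for all $\pi$ and all $\gamma\le\gamma_*$, we have $\theta|V_\pi|\le1$ and
$$PV_\pi+\theta PV_\pi^2\le-2\kappa\,\mathcal E(\pi)+C(r^2+\gamma\hat a^2). \tag{7}$$
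Choose $t_0\ge2$ so that $\gamma_1\le\gamma_*$.

**Step 2: The empirical recursion.** Let $e_t=\mathbb E\,\mathbb P_nW_{\pi_t}$. The oracle heads are candidates at stage $t$, and projection does not increase the cost. Averaging over the fresh pair $(y_t,y_t')$ therefore gives
$$e_t\le e_{t-1}+\gamma_t\,\mathbb E\,\mathbb P_nV_{\pi_{t-1}},$$
where $V$ is defined with $\gamma=\gamma_t$.

Given the earlier sampled outcomes, $\pi_{t-1}$ belongs to a fixed set of at most $|\mathcal G|^{2M}$ policies. Lemma C.1, together with (6) and (7), gives
$$\mathbb E\,\mathbb P_nV_{\pi_{t-1}}\le-2\kappa\,\mathbb E\,\mathcal E(\pi_{t-1})+C(Mr^2+\gamma_t\hat a^2),\qquad e_{t-1}\le2\,\mathbb E\,\mathcal E(\pi_{t-1})+CMr^2.$$
Consequently,
$$e_t\le(1-\kappa\gamma_t)e_{t-1}+C_1\gamma_tMr^2+C_1\gamma_t^2\hat a^2.$$

**Step 3: Solving the recursion.** Put $f_t=(t+t_0)(t+t_0-1)(e_t-C_1Mr^2/\kappa)$. The recursion implies $f_t\le f_{t-1}+C\hat a^2$. Also $e_0=\mathcal E(z_{\hat p})\lesssim\hat a^2$. Hence $e_M\lesssim\hat a^2/M+Mr^2$. A last application of Lemma C.1 gives $\mathbb E\,\mathcal E(\pi_M)\le2e_M+CMr^2$. □

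## B Analysis of the Sieve Models

### B.1 Proof of Theorem 6.2

Excess risks are bounded, so we may assume $r\le1$. Let $\mathcal G$ be an $r$-net of $\mathcal H$ as in Definition 6.1.

**Step 1: A finite sieve.** For $\mathcal P_J$, assign one head to each bin. For $\mathcal P^s$, assign heads to $\lceil s\rceil$ equally spaced nodes in each bin, interpolate by a polynomial of degree $\lceil s\rceil-1$, and clip to $[-1,1]$. Exponentiating and normalizing gives a set $\mathcal Q_J$ of densities with $\log|\mathcal Q_J|\lesssim Jnr^2$.

Some $q\in\mathcal Q_J$ satisfies $|\log(p/q)|\lesssim\epsilon_J+r$ almost everywhere. Here $\epsilon_J=0$ for $\mathcal P_J$, and $\epsilon_J=J^{-s}$ for $\mathcal P^s$ by Taylor's theorem.

**Step 2: The pilot.** For $q\in\mathcal Q_J$ and $V=\log(p/q)$, we have $|V|\le4$ and
$$PV=P(e^{-V}-1+V)\asymp PV^2\gtrsim\|p-q\|^2.$$
By Lemma C.1, maximum likelihood over $\mathcal Q_J$ on half of the sample gives a pilot with
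$$a^2\asymp\epsilon_J^2+Jr^2.$$
For $\mathcal P^s$, choose $J=\lceil r^{-2/(2s+1)}\rceil$, so that $a\asymp r^{2s/(2s+1)}$. The constant pilot $\hat p\equiv1$ is also available, with $a\asymp1$. Lemma C.2 now gives the first row. Theorem 5.1(i) or 5.2, applied to the other half of the sample, gives the last row.

**Step 3: End-to-end training.** Take $\mathcal Z=I$, which does not change the optimal orders. Algorithm 1 with $\hat p\equiv1$ is end-to-end and attains $O(r)$.

Alternatively, take $M=J$ and minimize the empirical cost jointly over $\hat p\in\mathcal Q_J$ and the heads. This is also end-to-end, and its policy class has log-cardinality $O(Jnr^2)$. Lemmas A.1 and C.1 bound its expected excess risk by a constant times $\epsilon_J^2/J+Jr^2$. For $\mathcal P^s$, choose $J=\lceil r^{-1/(s+1)}\rceil$. □

### B.2 A Family of Demand Distributions

Fix $h\in(0,\omega]$, put $T=\lfloor\omega/h\rfloor$, and let $0<\tau\le1/2$. Let $\phi:\mathbb R\to[0,1]$ vanish outside $(0,1)$ and satisfy $\int\phi\ge1/2$. For $j=1,\dots,T$, define
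$$\phi_j(y)=\phi\Big(\frac yh-j+1\Big)-\phi\Big(\frac{1-y}h-j+1\Big).$$
These functions are antisymmetric about $1/2$ and vanish on $I$. The sets $\{\phi_j\ne0\}$ are disjoint.

Let $p_0=Z^{-1}\cosh(\tau\sum_j\phi_j)$, where $Z\in[1,2]$ is the normalizer, and put $\psi_j=\tanh(\tau\phi_j)$. For $\sigma\in\{-1,0,1\}^T$, define
$$p_\sigma=p_0\Big(1+\sum_j\sigma_j\psi_j\Big),\qquad\bar\sigma=\frac1T\sum_j\sigma_j.$$
By antisymmetry, $p_\sigma$ is a density. For $\sigma\in\{\pm1\}^T$ it is proportional to $\exp(\tau\sum_j\sigma_j\phi_j)$. Using $1/2\le p_0\le2$, $|\psi_j|\le\tau$ and $\omega\le1/32$, we obtain three facts.

**(F1)** The mass of $\{\phi_j\neq0\}$ does not depend on $\sigma$ and is at most $4h\le1/(8T)$. The number $\iota=\int p_0\psi_j^2$ does not depend on $j$ and is at most $\tau^2/T$.

**(F2)** On $I$, the density equals $1/Z$, and the distribution function exceeds that of $p_0$ by $\zeta\bar\sigma$, where
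$$\zeta=ThZ^{-1}\int\sinh(\tau\phi)\in[\omega\tau/8,\,2\omega\tau].$$
The optimal order is therefore $z_0-Z\zeta\bar\sigma$, where $z_0$ is the $\alpha$-quantile of $p_0$.

**(F3)** An end-to-end procedure depends on $Y$ only through its value clipped to $I$. The clipped laws under $p_\sigma$ and $p_{\sigma'}$ differ only in two atoms, each of mass at least $\omega/4$. Their $\chi^2$ divergence is at most
$$8\zeta^2(\bar\sigma-\bar\sigma')^2/\omega\le\tau^2(\bar\sigma-\bar\sigma')^2.$$

**Proposition B.1 (Basic Lower Bound).** *Let $\mathcal H$ be the sparse class or the network class, let $n$ exceed an absolute constant, and suppose $T\le2/\rho$. Put $M=\sqrt T$ for arbitrary procedures and $M=T$ for end-to-end procedures. There is an absolute constant $\varepsilon>0$ such that, if*
$$\tau^2\le\varepsilon\min(1,M^2\rho), \tag{8}$$
*then every such procedure has $\mathbb E\,\mathcal E(\hat z)\gtrsim\tau^2/M$ under some law in $\mathcal P(\mathcal H)$. This law has*
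$$\eta(x,y)=\tau\sum_j\sigma_j(x)\phi_j(y),\qquad\sigma_j(x)\in\{\pm1\},$$
*for $P_X$-almost every $x$. For the sparse class and the linear cost of Theorem 6.1, the lower bound is $\tau/\sqrt M$.*

We prove this for the two classes in turn. In both constructions, the covariate is a point $x_{ui}$ indexed by a uniformly distributed **type** $(u,i)$. The **block** $u$ takes $k$ values and $i$ takes $N$ values. We write $\sigma_{uj}(i)=\sigma_j(x_{ui})$, and $\bar\sigma_u(i)$ for its average over $j$. The data $\mathcal D$ consist of the $n$ types and outcomes, with outcomes clipped in the end-to-end case.

### B.3 Proof of Proposition B.1 for the Sparse Class

We give the sections a weak common direction. We then hide each section among many decoy features, so that the list of features reveals almost nothing about that direction.

**Step 1: The prior.** Set
$$\delta=\min(1,8/\sqrt M),\qquad N=\lceil M\log d/1024\rceil,\qquad K=\lfloor d/n\rfloor.$$
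Draw independent uniform signs $v_{ui}$. Given these, draw independent signs $\sigma_{uj}(i)$ with mean $\delta v_{ui}$.

Let $\nu$ be the uniform law on $\{\pm1\}^N$. For each $(u,j)$, form a list of $K$ vectors by placing $\sigma_{uj}$ at a uniformly random position among $K-1$ independent draws from $\nu$. Each vector $\xi$ in list $(u,j)$ defines one feature, equal to $\xi(i)$ at type $(u,i)$ and to zero in the other blocks.

Since $kT\le2n/\log d\le n$, there are at most $d$ features, and we set any remaining ones to zero. Each $\sigma_j$ is a sum of $k$ features, so all sections lie in the sparse class. If two types have the same feature vector, their signs agree, so the conditional law is well defined. The lists and $\mathcal D$ determine $P_X$ and the entire input of the procedure.

**Step 2: Removing the information in the lists.** Replace the lists, one at a time, by lists of $K$ fresh draws from $\nu$, leaving $(v,\sigma,\mathcal D)$ unchanged. We bound the change in the joint law of $v$, the lists and $\mathcal D$.

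For list $(u,j)$, condition on $v$, the other sign vectors and the other lists. The vector $\sigma_{uj}$ has a density $w$ with respect to $\nu$, and
$$\int w^2d\nu=(1+\delta^2)^N\le e\,d^{1/16}.$$
Let $P_\circ$ be the law of $\mathcal D$ with $\sigma_{uj}$ replaced by zero. Let $\ell_\xi$ be the likelihood ratio relative to $P_\circ$ when $\sigma_{uj}=\xi$. By (F1) or (F3), the $\chi^2$ divergence for one observation is at most $\tau^2/(kM^2)\le\varepsilon\log d/n$. For $\varepsilon\le1/16$, this gives $\mathbb E_\circ\ell_\xi^2\le d^{1/16}$.

With respect to $\nu^K\otimes P_\circ$, the joint densities of the list $(\xi_1,\dots,\xi_K)$ and $\mathcal D$ before and after replacement are
$$\frac1K\sum_{l=1}^Kw(\xi_l)\,\ell_{\xi_l}(\mathcal D)\qquad\text{and}\qquad\int w(\xi)\,\ell_\xi(\mathcal D)\,\nu(d\xi).$$
For fixed $\mathcal D$, the first is an average of $K$ independent terms whose mean is the second. Their $L_1$ distance is therefore at most $(e\,d^{1/8}/K)^{1/2}$.

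There are at most $n$ lists, and $K\ge d/(2n)$. The total variation change over all replacements is thus at most
$$2n^{3/2}d^{-7/16}\le2n^{-1/4}. \tag{9}$$

**Step 3: Testing one sign.** After replacement, the lists are independent of $(v,\mathcal D)$. Fix a type $(u,i)$ and condition on all signs at other types. Let $Q_\pm$ be the law of $\mathcal D$ given $v_{ui}=\pm1$. Let $Q_0$ be its law when the density at this type is $p_0$.

For full outcomes, $T=M^2$. Let $\sigma,\sigma'\in\{\pm1\}^T$ be independent draws of the signs at this type, given $v_{ui}$. Put $\vartheta=n\iota/(kN)$, which is at most $1024\varepsilon/M$ by (F1) and (8). The products $\sigma_j\sigma_j'$ are independent signs with mean $\delta^2$, so Hoeffding's lemma gives
$$1+\chi^2(Q_\pm\|Q_0)=\mathbb E\Big(1+\frac{\iota}{kN}\sum_j\sigma_j\sigma_j'\Big)^n\le\exp\big(T\vartheta\delta^2+T\vartheta^2/2\big)\le e^{C\varepsilon}.$$
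For clipped outcomes, $T=M$. Convexity of relative entropy and (F3) give
$$\mathrm{KL}(Q_\pm\|Q_0)\le\frac{n\tau^2}{kN}\Big(\delta^2+\frac1T\Big)\le C\varepsilon.$$
In either case, for small $\varepsilon$, Pinsker's inequality shows that every estimator $\hat v_{ui}$ errs with probability at least $3/8$. By (9), it errs with probability at least $1/4$ in the original experiment once $n$ is large.

**Step 4: From testing to decisions.** If $\delta<1$, then $T\delta^2\ge64$, and Hoeffding's inequality gives
$$\Pr\{v_{ui}\bar\sigma_u(i)<\delta/2\}\le e^{-8}.$$
If $\delta=1$, this probability is zero.

Set $\hat v_{ui}=1$ when $\hat z(x_{ui})<z_0$, and $\hat v_{ui}=-1$ otherwise. With probability at least $1/5$, this estimator errs while $v_{ui}\bar\sigma_u(i)\ge\delta/2$. By (F2), the order then misses the optimum by at least $\zeta\delta/2$. Lemma C.2 and averaging over types bound the Bayes excess risk below by a constant times $\tau^2\delta^2\ge\tau^2/M$.

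For the linear cost, the conditional risk is $-2\zeta\bar\sigma_u(i)z$. Take $\hat v_{ui}=1$ exactly when $\hat z(x_{ui})>0$. On the corresponding event, the conditional excess risk is at least $\zeta\delta\gtrsim\tau/\sqrt M$. □

### B.4 Proof of Proposition B.1 for the Network Class

**Step 1: Realizing the sections.** Let $N\le2T\le4n$ be a power of two. For $l,i\in\{0,\dots,N-1\}$, let $W_l(i)=(-1)^{\langle l,i\rangle}$ be the Walsh function, where the inner product is between binary expansions. Put $x_{ui}=((u-1)N+i)/(kN)$. For any $e_u\in\{0,1\}$, any indices $l_u$ and any $|\beta|\le1$, we construct a network that maps $x_{ui}$ to $\beta(-1)^{e_u}W_{l_u}(i)$.

A continuous piecewise linear function with at most $2k$ pieces maps $x_{ui}$ to the integer $e_uN^2+l_uN+i$. Its digits can be extracted successively, because the digit in position $j$ of an integer $0\le t<2^{j+1}$ is $(t-2^j+1)^+-(t-2^j)^+$. The product of two digits $t,t'$ is $(t+t'-1)^+$. Finally, the sign is a piecewise linear function of the integer $e_u+\langle l_u,i\rangle$, with $O(\log n)$ pieces.

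This network has depth $O(\log n)$ and at most $C_2(k+\log^2n)$ units and nonzero parameters, of size $n^{O(1)}$. For large $C_0$, it belongs to the class when $k=\lfloor S/(2C_2)\rfloor\asymp S$. Condition (8) then implies $n\tau^2/(kM^2)\le C\varepsilon$.

**Step 2: Reduction to testing.** Draw independent uniform signs $v_{ul}$. For indices $l_{uj}$ chosen below, set $\sigma_{uj}=v_{u,l_{uj}}W_{l_{uj}}$. Let $T_{ul}$ count the $j$ with $l_{uj}=l$. The coefficient of $W_l$ in $\bar\sigma_u$ is $v_{ul}T_{ul}/T$.

Let $\hat v_{ul}$ be the sign of the corresponding coefficient of $i\mapsto z_0-\hat z(x_{ui})$. By (F2), Lemma C.2 and Parseval's identity,
$$\mathcal E(\hat z)\gtrsim\frac{\tau^2}k\sum_{u,l}\Big(\frac{T_{ul}}T\Big)^2\mathbf 1\{\hat v_{ul}\ne v_{ul}\}. \tag{10}$$

**Step 3: Clipped outcomes.** Take $T\le N<2T$ and $l_{uj}=j-1$. For $l<T$, flipping $v_{ul}$ changes $\bar\sigma_u$ by $2/T$ in absolute value. By (F3), the relative entropy between the two laws of $\mathcal D$ is at most $4n\tau^2/(kT^2)\le C\varepsilon$. For small $\varepsilon$, each of these signs is misestimated with probability at least $3/8$. Hence (10) has expectation $\gtrsim\tau^2/T$.

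**Step 4: Full outcomes.** Let $N$ be the largest power of two not exceeding $\max(1,\sqrt T/32)$. Draw the $l_{uj}$ independently and uniformly.

Condition on the block of each observation and on which set $\{\phi_j\ne0\}$, if any, contains its outcome. By (F1), the law of this information does not depend on the signs or indices. Given $v$, the groups of observations labelled $(u,j)$ are independent, and the remaining observations are uninformative.

A group of size $n_{uj}$ has law $N^{-1}\sum_lA_{l,v_{ul}}^{\otimes n_{uj}}$, where $A_{l,\pm}$ has density $1\pm W_l(i)\psi_j(y)$ with respect to a common probability measure. Any two of the laws $A_{l,\pm}$ have $\chi^2$ divergence at most $8\tau^2$.

Flipping $v_{ul}$ changes one mixture component. By convexity of $t\mapsto1/t$, the $\chi^2$ divergence between the two mixtures is at most
$$\frac1{N^2}\max_{l'}\int\frac{\big(A_{l,+}^{\otimes n_{uj}}-A_{l,-}^{\otimes n_{uj}}\big)^2}{A_{l',v_{ul'}}^{\otimes n_{uj}}}\le\frac4{N^2}\big\{(1+8\tau^2)^{n_{uj}}-1\big\}.$$
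The count $n_{uj}$ is binomial with success probability at most $1/(8kT)$, so
$$\mathbb E(1+8\tau^2)^{n_{uj}}\le e^{n\tau^2/(kT)}\le e^{C\varepsilon}.$$
Summing over $j$ bounds the relative entropy of the flip by $4TN^{-2}(e^{C\varepsilon}-1)$. Since $N\ge\sqrt T/64$, a small $\varepsilon$ again gives error probability at least $3/8$.

Finally, $\Pr\{T_{ul}<T/(2N)\}\le1/8$. This is trivial for $N=1$, and otherwise Chebyshev's inequality bounds the probability by $4N/T\le1/8$. Thus (10) has expectation $\gtrsim\tau^2/N\ge\tau^2/\sqrt T$. □

### B.5 Proofs of Theorems 6.1 and 6.3

We apply Proposition B.1 with $T\asymp T_*$ and $\tau=\varepsilon'\tau_*$, where $\varepsilon'$ is a small constant and $T_*,\tau_*$ are as follows.

| Setting | $T_*$ | $\tau_*$ | Order of $\tau^2/M$ |
|---|---|---|---|
| Theorem 6.1 | $\max(1,a^2/\rho)$ | $a$ | $\min(a^2,a\sqrt\rho)$ |
| $\mathcal P_J$, all procedures | $\min(J,1/\rho)$ | $\sqrt{T_*\rho}$ | $\min(\sqrt J\rho,\sqrt\rho)$ |
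| $\mathcal P_J$, end-to-end | $\min(J,\rho^{-1/2})$ | $T_*\sqrt\rho$ | $\min(J\rho,\sqrt\rho)$ |
| $\mathcal P^s$, all procedures | $\rho^{-1/(2s+1)}$ | $T_*^{-s}$ | $\rho^{1-1/(4s+2)}$ |
| $\mathcal P^s$, end-to-end | $\rho^{-1/(2s+2)}$ | $T_*^{-s}$ | $\rho^{1-1/(2s+2)}$ |

In each row, $1\le T_*\le1/\rho$ and (8) holds. It remains to choose $h$ and $\phi$ so that $T\le2T_*$ and the laws lie in the required model.

For $\mathcal P_J$, take $\phi=\mathbf 1_{(0,1)}$ and $h=\lceil\omega J/(2T_*)\rceil/J$. Each $\phi_j$ is then constant on the bins. Since $J\ge2/\omega$ and $T_*\le J$, we have $h\le\omega$ and $\omega T_*/4\le T\le2T_*$.

In the other rows, take a fixed smooth $\phi$ and $h=\omega/\lceil T_*\rceil$. The Hölder norm of $\eta(x,\cdot)$ is $O(\tau h^{-s})$, which is at most one in the last two rows for small $\varepsilon'$. In the first row, $|p-1|\le e^{2\tau}-1\le4\tau\le a$.

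The claim for the linear cost follows from the bound $\tau/\sqrt M$ with the parameters of the first row. □

### B.6 Proof of Proposition 6.1

Let $\tau^2=\varepsilon\min(1,Jk/n)$ for a small constant $\varepsilon$. Let $X$ be uniform on the first $k$ coordinate vectors multiplied by $\tau$. On these points the sparse class is exactly $[-\tau,\tau]^k$. Let $\eta$ equal $\tau$ on the first $\lfloor J/2\rfloor$ bins and $-\tau$ on the others.

Let $F$ be the true distribution function and $z^*\in I$ the optimal order. The function $F(z)-z$ is concave, vanishes at $0$ and $1$, and is at least $\tau/4$ at $\lfloor J/2\rfloor/J$. Hence
$$\alpha-z^*=F(z^*)-z^*\ge\omega\tau/4. \tag{11}$$

The likelihood separates over the $k$ covariate values. Fix one of them and condition on its count $n_u$. Since $n/k\ge\log d\ge2$, the event $1\le n_u\le2n/k$ has probability at least $1/2-e^{-2}>1/4$. We work on this event.

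The log-likelihood on $[-\tau,\tau]^J$ is strictly concave modulo constant shifts. The fitted bin densities $\hat p_1,\dots,\hat p_J$ are therefore unique, and permuting the bin counts permutes them. They lie in an interval of length $O(\tau)$.

Exchanging two bins changes the law of the counts by relative entropy $O(n_u\tau^2/J)=O(\varepsilon)$. Equivariance and Pinsker's inequality give $|\mathbb E\hat p_j-\mathbb E\hat p_{j'}|\le C\tau\sqrt\varepsilon$ for all $j,j'$. The $\hat p_j$ average to one, so the fitted distribution function satisfies
$$\mathbb E\hat F(z^*)\le z^*+C\tau\sqrt\varepsilon.$$
For small $\varepsilon$, (11) gives $\alpha-\mathbb E\hat F(z^*)\ge\omega\tau/8$. Since $|\hat z-z^*|\ge e^{-2}|\alpha-\hat F(z^*)|$, Jensen's inequality and Lemma C.2 give expected excess risk $\gtrsim\tau^2$. □

## C Technical Lemmas

**Lemma C.1 (Finite Classes).** *Let $\mathcal V$ be a finite class with $|V|\le B$, and let $0<\theta\le1/B$. Then*
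$$\mathbb E\max_{V\in\mathcal V}\{\mathbb P_nV-PV-\theta PV^2\}\le\frac{\log|\mathcal V|}{n\theta}.$$
*If also $PV^2\le B\,PV$ on $\mathcal V$, every data-dependent $\hat V\in\mathcal V$ satisfies*
$$\mathbb E\,P\hat V\le2\,\mathbb E\,\mathbb P_n\hat V+\frac{4B\log|\mathcal V|}n,\qquad\mathbb E\,\mathbb P_n\hat V\le2\,\mathbb E\,P\hat V+\frac{B\log|\mathcal V|}n.$$
*For an empirical minimizer, $\mathbb E\,\mathbb P_n\hat V\le\min_VPV$.*

*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, the variable $\exp\{n\theta(\mathbb P_nV-PV-\theta PV^2)\}$ has mean at most one. Summing over $V$ and applying Jensen's inequality gives the first claim. Apply that claim to $-\mathcal V$ with $\theta=1/(2B)$, and to $\mathcal V$ with $\theta=1/B$, to obtain the next two. The last follows by comparison with a fixed minimizer of $PV$. □

**Lemma C.2 (Stability).** *Suppose Assumption 5.1 holds, and let $q,q'\ge0$ be bounded. For $z\in\mathcal Z$,*
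$$\mathcal E_q(z;x)\le\mathcal E_{q'}(z;x)+LD\|q-q'\|_x.$$
*If Assumption 5.2 holds and $q\ge q_0>0$, then $R_q(\cdot;x)$ is $\lambda q_0$-strongly convex on $\mathcal Z$, and*
$$\frac{\lambda q_0}2|z-z_q(x)|^2\le\mathcal E_q(z;x)\le2\,\mathcal E_{q'}(z;x)+\frac{2L^2}{\lambda q_0}\|q-q'\|_x^2.$$

*Proof.* Integrating $c(z,y)-c(z_q(x),y)$ against $q-q'$ gives
$$\mathcal E_q(z;x)\le\mathcal E_{q'}(z;x)+L|z-z_q(x)|\,\|q-q'\|_x,$$
which proves the first claim.

The function $R_q-q_0\bar c$ is convex. This gives strong convexity, and hence the quadratic lower bound. By that bound and Young's inequality, the last term in the display is at most $\frac12\mathcal E_q(z;x)+L^2\|q-q'\|_x^2/(\lambda q_0)$. Rearranging completes the proof. □
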